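# Efficient learning of halfspaces with random attribute noise

Claude

*Autonomous unpublished manuscript*

*Keywords:* Attribute noise; Halfspaces; Minimizing disagreements; Distribution-free learning; Computational learning theory

## 1. Introduction

A learner whose training attributes are measured with error will usually have to classify instances measured in the same way. In this paper we show that halfspaces can be learned efficiently in that situation, under every distribution of instances.

Sloan [20] compared four types of noise. He showed that minimizing disagreements copes with misclassification noise, whether random or malicious, but tolerates almost no random attribute noise. He also noted that Quinlan's experiments [17] rank the two the other way round. Sloan's comparison counts examples and tests on clean instances. We count running time and, as Quinlan did, test on noisy instances. Minimizing disagreements then does at least as well as the target concept, but for halfspaces it is intractable. We ask how close an efficient learner can come to the target's own error rate.

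For three of the four types the answer is known. The table shows the best ratio of the learner's error to the target's, allowing an additive $\varepsilon$ and time polynomial in the dimension for each fixed $\varepsilon$. The negative results rest on cryptographic assumptions.

| Type of noise | Best ratio |
|---|---|
| Random misclassification | $1$ [2] |
| Malicious misclassification, and hence malicious noise | no constant [10] |
| Random attribute noise, Gaussian | $1$ (Theorems 4 and 6) |
| Random attribute noise, bits flipped at rate $\nu$ | exactly $1/\nu$ (Theorems 8 and 11) |

For Gaussian noise we obtain ratio $1+o(1)$ in time polynomial in the dimension, $1/\varepsilon$ and the logarithm of the size of the instances, with no assumption on margins or on the distribution. Ratio $1+o(1)$ in polynomial time is also possible under bit flips for homogeneous targets with no large weight (Theorem 12). We know of no earlier polynomial-time algorithm with any constant ratio for arbitrary distributions. In this setting attribute noise is much less harmful than malicious misclassification.

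## 2. Definitions and notation

### 2.1. Halfspaces and noise

The target is a halfspace $c(x)=\operatorname{sgn}(w\cdot x-\theta)$, where the Euclidean norm $|w|$ is 1 and $\operatorname{sgn}(0)=1$. An oracle draws $x$ from an unknown distribution $P$, computes $y=c(x)$, and returns $(\tilde x,y)$.

- Oracle $\mathrm{RAT}_\nu$ [18,20] has domain $\{-1,1\}^n$. It obtains $\tilde x$ by negating each coordinate of $x$ independently with probability $\nu$. We regard $0<\nu<1/2$ as a known constant.
- Oracle $\mathrm{GAT}$ has domain $\mathbb R^n$. It adds to $x$ an independent centered normal vector with known nonsingular covariance. After a linear change of variables the covariance is the identity. In these coordinates, let $R\ge1$ be a known bound on $|x|$.

We count arithmetic operations on real numbers, and allow evaluation of standard functions and sampling of normal variables.

### 2.2. Competing with the target

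Let $\operatorname{err}(h)=\Pr[h(\tilde x)\ne y]$ and $\mathrm{opt}=\operatorname{err}(c)$.

**Definition 1.** An algorithm *learns with ratio $r$* if, for every $P$, $c$ and $\varepsilon>0$, with probability at least $2/3$ it outputs a hypothesis $h$ with $\operatorname{err}(h)\le r\cdot\mathrm{opt}+\varepsilon$. Its time bound must also cover evaluating $h$.

One cannot hope to replace opt by the least error of any halfspace. Given arbitrarily labeled data, scale up the attributes and append a tiny multiple of the label. This produces an instance of GAT, so that goal is as hard as agnostic learning [8].

In the proofs we assume that $\varepsilon$ is small, and settle for an additive term $O(\varepsilon)$. We use two standard tools. The first follows from uniform convergence for thresholds. It also lets us raise the success probability by repetition.

**Lemma 2.** Let $f_1,\dots,f_J$ be real functions on the domain. Among the hypotheses $\operatorname{sgn}(f_i-t)$ with $-\infty\le t\le\infty$, choose one minimizing disagreements on $O(\varepsilon^{-2}\log 2J)$ fresh examples. With probability $0.99$ its error is within $\varepsilon$ of the least among them.

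These hypotheses include the constants, so we may assume that the target is not constant on the support of $P$. Thus $|\theta|\le R$ for GAT and $|\theta|\le\sqrt n$ for $\mathrm{RAT}_\nu$.

**Lemma 3.** Let $\mathcal K\subset\mathbb R^d$ be a convex set with an efficient separation procedure. Suppose that it contains a ball of radius $r_0$ and lies within distance $R_0$ of the origin. Let $u^*\in\mathcal K$, and call some points of $\mathcal K$ *bad*. Suppose a subroutine, given $u\in\mathcal K$, returns $G$ with $|G|\le\Gamma$, and $G\cdot(u^*-u)\ge\eta>0$ whenever $u$ is bad. Then the ellipsoid method queries a point that is not bad within $O(d^2\log(2+R_0^2\Gamma/r_0\eta))$ steps.

**Proof.** At a center $u\in\mathcal K$, keep the side $G\cdot(u'-u)\ge0$, stopping if $G=0$. At other centers, separate from $\mathcal K$. While all queries are bad, the copy of $\mathcal K$ shrunk about $u^*$ by the factor $\min\{1,\eta/(2R_0\Gamma)\}$ is never cut. Each step multiplies the volume of the ellipsoid by $e^{-\Omega(1/d)}$. $\square$

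### 2.3. The normal distribution

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. For $a>0$ and $s\ge0$ we have
$$\frac{\varphi(a)}{1+a}\le\Phi(-a)\le\frac{\varphi(a)}a,\qquad \Phi(-a-s)\le e^{-as-s^2/2}\,\Phi(-a). \tag{1}$$
The first and last inequalities also hold for $a=0$.

## 3. Gaussian attribute noise results

Kane, Klivans and Meka [14] and Chandrasekaran et al. [5] learn under Gaussian perturbations of sub-Gaussian distributions. Their results allow arbitrary labels, and for such $P$ they give error $\mathrm{opt}+\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$. By using the fact that the clean labels are correct, we remove the restriction on $P$ and make the exponent of $n$ an absolute constant.

**Theorem 4.** For every $0<\alpha\le1$, halfspaces can be learned from GAT with ratio $1+\alpha$ in time
$$\mathrm{poly}(n,1/\varepsilon,\log R)\cdot 2^{O(\alpha^{-2/3})}.$$
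The hypothesis is a halfspace.

Taking $\alpha=(\log_2 2n)^{-3/2}$ gives ratio $1+o(1)$ in polynomial time. Taking $\alpha=\varepsilon$ gives ratio 1 in time $\mathrm{poly}(n,\log R)\,2^{O(\varepsilon^{-2/3})}$.

An instance at signed distance $m$ from a hyperplane is misclassified with probability $\Phi(-m)$. This function is convex for $m\ge0$, which is where all of the target's margins lie. We restore convexity for $m<0$ by adding to each disagreement a steep linear penalty that starts only at depth $b$. Put
$$b=\alpha^{-1/3},\qquad A=e^{b^2/2}/b,\qquad \lambda(m)=\varphi(m)+A\,\Phi(-m-b).$$

**Lemma 5.** For all real $m$ and all $m^*\ge0$,
$$\Phi(-m)\le(1+\alpha)\,\Phi(-m^*)+\lambda(m)\min\{m^*-m,\,3\}.$$

**Proof.** Let $\ell(m)=\Phi(-m)+A\int_{m+b}^\infty\Phi(-s)\,ds$. Then $\ell'=-\lambda$, and
$$\ell''(m)=m\varphi(m)+A\varphi(m+b)=\varphi(m)\,(m+e^{-bm}/b)>0,$$
because $e^{-bm}\ge1-bm$. For $m\ge0$, by (1) and $b\ge1$,
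$$A\int_{m+b}^\infty\Phi(-s)\,ds\le\frac{A\varphi(m+b)}{b^2}=\alpha\varphi(m)e^{-bm}\le\alpha\,\Phi(-m).$$
Hence
$$\Phi(-m)\le\ell(m)\le\ell(m^*)+\lambda(m)(m^*-m)\le(1+\alpha)\Phi(-m^*)+\lambda(m)(m^*-m).$$

It remains to check that $\Phi(-m)\le3\lambda(m)$. For $m\le0$, convexity gives $\lambda(m)\ge\lambda(0)>1/3$. For $m\ge0$ we have $\Phi(-m)\le e^{-m^2/2}/2\le3\varphi(m)$. $\square$

The lemma concerns clean margins, which the learner never sees. We reach them by splitting each example into two independent ones, a device known in statistics as data fission [16]. Unbiased correction for measurement error is also classical [21], and cutting planes were used for malicious misclassification by Chen et al. [7].

**Proof of Theorem 4.** Let $\mathcal K$ consist of the points $u=(v,v_0)$ with $|v|\le1-\varepsilon$ and $|v_0|\le R$. Define
$$m_u=y(v\cdot x-v_0),\qquad L(u)=\mathrm E\,\Phi(-m_u).$$
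For a standard normal $g$, the randomized rule $\operatorname{sgn}(v\cdot\tilde x-v_0+\sqrt{1-|v|^2}\,g)$ has error $L(u)$. So some threshold of $v\cdot\tilde x$ has error at most $L(u)$.

Let $u^*=(1-\varepsilon)(w,\theta)$ and $\mu=|w\cdot x-\theta|$. The margin of $u^*$ is $m^*=(1-\varepsilon)\mu\ge0$. Since $\mathrm{opt}=\mathrm E\,\Phi(-\mu)$ and $\Phi(-m^*)-\Phi(-\mu)\le\varepsilon\mu\varphi(m^*)\le\varepsilon$, we have
$$L(u^*)\le\mathrm{opt}+\varepsilon. \tag{2}$$
Call $u$ bad if $L(u)>(1+\alpha)L(u^*)+2\varepsilon$. By Lemma 2 it suffices to list a point that is not bad. We apply Lemma 3 with the following subroutine.

> **Algorithm** Cut$(v,v_0)$
>
> Set $s=\sqrt{1-(1+\varepsilon)|v|^2}$. For each of $N$ fresh examples $(\tilde x,y)$:
>
> 1. Draw a standard normal vector $g'$. Set $x'=\tilde x+\sqrt\varepsilon\,g'$ and $x''=\tilde x-g'/\sqrt\varepsilon$.
> 2. Set $U=y(v\cdot x'-v_0)$ and $\kappa=\varphi(U/s)/s+A\,\Phi(-(U+b)/s)$.
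>
> **Output** the average $G$ of the vectors $\kappa y\,(x'',-1)$.

Given $x$, the vectors $x'$ and $x''$ are jointly normal and uncorrelated, hence independent. Both have mean $x$, and their covariances are $(1+\varepsilon)I$ and $(1+1/\varepsilon)I$. Write $m=m_u$. Then $U$ is normal with mean $m$ and variance $1-s^2$. Thus, for any real $t$,
$$\mathrm E[\varphi(U/s)/s\mid x]=\varphi(m),\qquad \mathrm E[\Phi(-(U+t)/s)\mid x]=\Phi(-m-t). \tag{3}$$
In particular $\mathrm E[\kappa\mid x]=\lambda(m)$. Also $s^2\ge\varepsilon$, so $0\le\kappa\le K:=\varepsilon^{-1/2}+A$.

One example contributes $\kappa(m^*-m+\zeta)$ to the average $G\cdot(u^*-u)$, where $\zeta=y((1-\varepsilon)w-v)\cdot(x''-x)$. Given $x$, the variable $\zeta$ is independent of $\kappa$, and has mean zero and variance at most $8/\varepsilon$. As $\kappa\ge0$, the contribution is at least
$$W=\kappa\,(\min\{m^*-m,3\}+\zeta).$$
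If $u$ is bad, Lemma 5 gives $\mathrm EW>2\varepsilon$.

The minimum lies between $-m_+$ and 3, where $m_+=\max\{m,0\}$. Moreover $\lambda(m)\le K$ and $\lambda(m)m_+^2\le K$. Therefore
$$\mathrm E[W^2\mid x]\le K\lambda(m)\,(9+m_+^2+8/\varepsilon)=O(K^2/\varepsilon),$$
a bound that does not involve $R$. By Chebyshev's inequality, a bad $u$ yields $G\cdot(u^*-u)\ge\varepsilon$ except with probability $O(K^2/(\varepsilon^3N))$.

Each of the averaged vectors has mean squared norm at most $\Gamma^2/4:=K^2(R^2+1+2n/\varepsilon)$. So $|G|\le\Gamma$ except with probability $1/N$. Lemma 3 needs $J=O(n^2\log(nRK/\varepsilon))$ steps. With $N=O(JK^2/\varepsilon^3)$, all calls succeed with probability $0.9$. Since $A=2^{O(\alpha^{-2/3})}$, the time bound follows. $\square$

**Remark.** Theorem 4 also bounds the error on clean instances. A halfspace that misclassifies $x$ misclassifies $\tilde x$ with probability at least $1/2$, so our hypothesis has clean error at most $(2+2\alpha)\,\mathrm{opt}+2\varepsilon$.

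Clean error of order opt is unavoidable. Put mass $p/2$ on each of $(\pm\delta,0)$ and the rest on a distant point $(0,R)$, and consider the two targets $\operatorname{sgn}(x_2\pm x_1)$. Both have opt about $p/2$, and they disagree on mass $p$. Their oracles become indistinguishable as $\delta\to0$.

### 3.1. Ratio one in fully polynomial time

The factor $1+\alpha$ can be removed altogether if the target's margins are seldom much larger than the noise. No tail assumption is needed in any other direction.

**Theorem 6.** Let $\mu=|w\cdot x-\theta|$, and suppose we are given $M\ge1$ with $\mathrm E[\mu^2\mathbf 1_{\mu>M}]\le\varepsilon$. Then, with probability $2/3$, a halfspace of error $\mathrm{opt}+O(\varepsilon)$ can be found from GAT in time $\mathrm{poly}(n,R,1/\varepsilon,e^{M^2})$.

For example, if $\mu$ is sub-Gaussian with constant parameter, then $M=O(\sqrt{\log(1/\varepsilon)})$ and the time is $\mathrm{poly}(n,R,1/\varepsilon)$.

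In place of the penalty we use a second kind of cut. Let
$$\psi(m)=\varphi(0)\,\Phi(-m-M)/\Phi(-M).$$

**Lemma 7.** Let $m$ be real, $m^*\ge0$ and $\xi=m^*-m$. Then
$$\Phi(-m)-\Phi(-m^*)\le\varphi(m)\xi-\tfrac13\psi(m)\,m\,\xi^2+(m^*)^2\mathbf 1_{m^*>M}.$$

**Proof.** We have $\psi(m)\ge\varphi(0)$ for $m\le0$. By (1), $\psi(m)\le\varphi(m)e^{-Mm}$ for $m\ge0$. Put $D=\Phi(-m^*)-\Phi(-m)+\varphi(m)\xi$ and $s_t=(1-t)m+tm^*$. Since $s_t\ge(1-t)m$, Taylor's formula gives
$$D=\xi^2\int_0^1(1-t)\,s_t\varphi(s_t)\,dt\ \ge\ m\xi^2\int_0^1(1-t)^2\varphi(s_t)\,dt.$$

If $m<0$, then $\varphi(s_t)\le\varphi(0)\le\psi(m)$. If $m\ge m^*$, then $\varphi(s_t)\ge\varphi(m)\ge\psi(m)$. In both cases $D\ge\psi(m)m\xi^2/3$, as required.

In the remaining case $0\le m<m^*$, and
$$D=\int_0^\xi(\varphi(m)-\varphi(m+s))\,ds\ge\varphi(m)\int_0^\xi(1-e^{-ms})\,ds\ge\tfrac12\varphi(m)e^{-m\xi}\,m\xi^2.$$
This suffices if $m^*\le M$. If $m^*>M$, use $D\ge0$ and $\psi(m)m\xi^2\le(m^*)^2$. $\square$

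**Proof of Theorem 6.** Keep $\mathcal K$, $L$ and $u^*$ from the proof of Theorem 4, but call $u$ bad if $L(u)>L(u^*)+4\varepsilon$. Let $R_0=R+1$ and $\eta=\varepsilon/R_0^2$. Put $a=y(x,-1)$, so that $m_u=u\cdot a$. For a query $u$ consider the vector and the symmetric trilinear form
$$G=\mathrm E[\varphi(m_u)\,a],\qquad H=\mathrm E[\psi(m_u)\,a\otimes a\otimes a].$$

Both can be estimated. Split $x''$ twice more, each time adding and subtracting a fresh normal vector whose covariance equals that of the noise being split. This gives three unbiased copies of $x$ which, given $x$, are independent of one another and of $x'$. Together with (3) they give unbiased estimators of $G$ and $H$ with variance $\mathrm{poly}(n,R,1/\varepsilon,e^{M^2})$. Averaging and symmetrizing, we obtain $\hat G$ and $\hat H$ within $\eta/(10R_0)$ in Euclidean norm, with any desired inverse polynomial failure probability.

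By an eigenvector computation, find a unit vector $e$ minimizing $\hat H(u,e,e)$. There are two cases.

If $\hat H(u,e,e)\le-\eta$, return the vector $\hat H(\cdot,e,e)$. The target is correct on clean instances, so
$$H(u^*,e,e)=\mathrm E[\psi(m_u)\,m^*(e\cdot a)^2]\ge0.$$
Hence $\hat H(u^*-u,e,e)\ge\eta/2$.

Otherwise return $\hat G$. With $\Delta=u^*-u$ we now have $H(u,\Delta,\Delta)\ge-1.1\eta|\Delta|^2\ge-4.4\varepsilon$. Taking expectations in Lemma 7, and using $m^*\le\mu$,
$$L(u)-L(u^*)\le G\cdot\Delta-\tfrac13H(u,\Delta,\Delta)+\varepsilon\le G\cdot\Delta+2.5\varepsilon.$$
If $u$ is bad, it follows that $\hat G\cdot\Delta\ge\varepsilon\ge\eta/2$.

In both cases the returned vector has norm at most $\mathrm{poly}(R,e^{M^2})$. Lemmas 3 and 2, together with (2), complete the proof. $\square$

## 4. Boolean attribute noise results

Work on $\mathrm{RAT}_\nu$ with clean test instances covers monomials [12], $k$DNF [18] and the uniform distribution [4]. Kou and Meka [15] compete with halfspaces evaluated on randomly flipped inputs, in time $n^{\mathrm{poly}(1/\varepsilon)}$ and under a tail assumption on $P$. The next theorem covers all distributions and all weights.

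**Theorem 8.** Halfspaces can be learned from $\mathrm{RAT}_\nu$ with ratio $1/\nu$ in time $n^{O(\log^5(1/\varepsilon))}$.

Throughout this section $n\ge2$, constants may depend on $\nu$, and
$$\rho=1-2\nu,\qquad\sigma=\sqrt{1-\rho^2},\qquad\Lambda=\ln(1/\varepsilon),\qquad b_0=\sqrt{2\ln(2/\varepsilon)}.$$
Let $Z=w\cdot\tilde x-\rho\,w\cdot x$. Hoeffding's lemma gives $\mathrm E[e^{sZ}\mid x]\le e^{s^2/2}$. Hence $\Pr[|Z|\ge b_0]\le\varepsilon$ and $\mathrm E\,e^{Z^2/4}\le\sqrt2$.

We need one result from probability theory. Let $S$ be a sum of independent centered variables, each bounded in absolute value by $\tau$, with total variance 1. Cramér's moderate deviation theorem, in the form of [11] and [6], says that for $s\le0$ the ratio $\Pr[S\le s]/\Phi(s)$ is $1+O(\tau(1+|s|)^3)$, provided $\tau(1+|s|)^3$ is below an absolute constant. We use this for $-b_0\le s\le0$, monotonicity for $s<-b_0$, and the Berry–Esseen theorem for $s>0$. This gives the following.

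**Lemma 9.** There is an absolute constant $c_0>0$ such that, if $0<\alpha\le1/2$ and $\tau\le c_0\alpha\Lambda^{-3/2}$, then for every real $s$ both $\Pr[S<s]$ and $\Pr[S\le s]$ differ from $\Phi(s)$ by at most $\alpha\Phi(s)+\varepsilon$.

A normal summand may be included in $S$, since it is a limit of sums of small bounded terms.

The factor $1/\nu$ is the price of replacing the target by an affine function with a margin.

**Lemma 10.** Let $\gamma=\gamma_0\Lambda^{-3/2}$ for a sufficiently small constant $\gamma_0>0$. There is an affine function $f$ of $\tilde x$ such that $yf\ge-|Z|-b_0-3$ always, and
$$\Pr[yf<\gamma]\le\mathrm{opt}/\nu+O(\varepsilon).$$

**Proof.** Put $t=w\cdot\tilde x-\rho\theta$ and $\beta=(1-\rho)\theta$. Then $c(\tilde x)=\operatorname{sgn}(t-\beta)$ and $yt=\rho|w\cdot x-\theta|+yZ\ge-|Z|$. In each case below $|f-t|\le b_0+3$, which proves the first claim.

*Case 1: $|\beta|>b_0+2$.* Say $\beta>0$, the other sign being symmetric. Take $f=t-b_0-1$, and suppose $yf<1$. If $y=-1$, then $t>b_0$ and so $|Z|>b_0$. If $y=1$, then $t<\beta$ and so $c$ errs. Hence $\Pr[yf<1]\le\mathrm{opt}+\varepsilon$.

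*Case 2: $|\beta|\le b_0+2$ and some $|w_i|\ge\gamma$.* Delete that attribute, taking $f=t-\beta-w_i\tilde x_i$. Given $x$, the event $yw_i\tilde x_i=-|w_i|$ is independent of $f$ and has probability at least $\nu$. If it occurs and $yf<\gamma$, then $y(t-\beta)<0$ and $c$ errs. Hence $\nu\Pr[yf<\gamma]\le\mathrm{opt}$.

*Case 3: $|\beta|\le b_0+2$ and all $|w_i|<\gamma$.* Take $f=t-\beta$. Given $x$, we have $yf=\sigma(S-s)$ for some number $s$, where $S=yZ/\sigma$ satisfies the hypothesis of Lemma 9 with $\alpha=1/5$.

By (1), the derivative of $\ln\Phi$ is at most $b_0+2$ on $[-b_0-1,\infty)$. Also $\Phi\le\varepsilon$ below $-b_0$. So $\Phi(s+\gamma/\sigma)\le\frac65\Phi(s)+\varepsilon$. Applying Lemma 9 at $s+\gamma/\sigma$ and at $s$ gives
$$\Pr[yf<\gamma\mid x]\le\frac{(6/5)^2}{4/5}\Pr[yf<0\mid x]+O(\varepsilon).$$
The coefficient is less than $2$, and $2<1/\nu$. $\square$

The algorithm is the polynomial regression of Kalai et al. [13], with hinge loss. Polynomial approximation across a margin, as in [19], ordinarily needs a degree that grows with the range of $f$. We avoid this because labels far from the boundary are almost always correct, so the polynomial may grow there.

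**Proof of Theorem 8.** Let $B=C\Lambda/\gamma$ and $j=\lceil(B/\gamma)\log_4(8B/(\gamma\varepsilon))\rceil$. For a large enough constant $C$ we have $B\ge2(b_0+3)$ and $2j+1\le B^2/32$. With $T_j$ the Chebyshev polynomial, define
$$q(s)=T_j\Big(1+\frac{\gamma^2-s^2}{B^2}\Big),\qquad I=\int_0^Bq(s)^2\,ds,\qquad p(t)=\frac1I\int_0^tq(s)^2\,ds.$$
Then $p$ is odd and increasing, $p(B)=1$, and $p$ has degree $k=4j+1=O(\Lambda^5)$.

For $|s|\le\gamma/2$ we have $q(s)\ge\frac12(1+\gamma/B)^j\ge\frac12\,2^{j\gamma/B}$, so $I\ge B/\varepsilon$. For $\gamma\le s\le B$ we have $|q(s)|\le1$, so $p(\gamma)\ge1-\varepsilon$. For $s>B$ we have $|q(s)|\le(2s^2/B^2)^j\le e^{js^2/B^2}$. Thus for $t>B$,
$$p(t)\le1+(t/B)\,e^{2jt^2/B^2}\le1+e^{t^2/32}.$$

Take $f$ from Lemma 10 and consider the loss $\frac12(1-y\,p(f))_+=\frac12(1-p(yf))_+$. It is at most $\varepsilon$ when $yf\ge\gamma$, and at most 1 when $-B\le yf<\gamma$. When $yf<-B$, Lemma 10 gives $|Z|\ge|f|/2>B/2$, and the loss is at most $2e^{Z^2/8}$. This last event contributes at most
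$$2e^{-B^2/32}\,\mathrm E\,e^{Z^2/4}\le\varepsilon$$
to the expectation. So the expected loss is at most $\mathrm{opt}/\nu+O(\varepsilon)$.

The algorithm draws $O((n+1)^k/\varepsilon^2)$ examples. By linear programming it finds a polynomial $F$ of degree at most $k$ minimizing the average of $\frac12(1-yF(\tilde x))_+$. It then chooses $h=\operatorname{sgn}(F-t)$ with the fewest disagreements.

A threshold $t$ uniform on $[-1,1]$ errs on an example with probability at most that example's loss. Hence the disagreement rate of $h$ is at most the sample loss of $F$, which is at most that of $p(f)$. These hypotheses have VC dimension at most $(n+1)^k$, so $\mathrm E\operatorname{err}(h)\le\mathrm{opt}/\nu+O(\varepsilon)$. By Markov's inequality, $\operatorname{err}(h)\le\mathrm E\operatorname{err}(h)+\varepsilon$ with probability at least $\varepsilon/2$. Repeat $O(1/\varepsilon)$ times and apply Lemma 2. $\square$

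### 4.1. The ratio $1/\nu$ is optimal

In the noisy parity problem, $z$ is uniform on $\{-1,1\}^k$. Either its label is $\prod_{i\in S}z_i$ for an unknown set $S$, negated with probability $\eta$, or its label is an independent fair coin. We assume that for each fixed $0<\eta<1/2$ the two cases cannot be distinguished in time $2^{O(\sqrt k\log k)}$. For comparison, the algorithm of Blum, Kalai and Wasserman [3] takes time $2^{O(k/\log k)}$.

**Theorem 11.** Under this assumption, let $r<1/\nu$. No algorithm whose time is polynomial in $n$ for each fixed $\varepsilon$ learns halfspaces from $\mathrm{RAT}_\nu$ with ratio $r$, whatever its hypotheses.

The proof uses the approximation of parity due to Aspnes et al. [1]. The connection between noisy parity and agnostic learning of halfspaces is from [13]. We place the hard problem where the target consults it only when noise causes a tie.

**Proof.** Choose constants $\eta,\varepsilon>0$ with $r(\nu^2+3\eta)+\varepsilon<\nu-\varepsilon$. Let $d=\lceil\sqrt{2k\ln(2/\eta)}\,\rceil$ and $X=\sum_{i\in S}z_i$. Then $|X|\le d$ with probability at least $1-\eta$.

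Let $Q(z)=\pm\prod_j(X-j)$, where $j$ ranges over the integers in $[-d,d]$ whose parity differs from that of $|S|$. The value of $Q$ is always a nonzero integer. For a suitable choice of the sign, $\operatorname{sgn}Q(z)=\prod_{i\in S}z_i$ whenever $|X|\le d$. Expanding in monomials $z^I=\prod_{i\in I}z_i$ gives
$$Q=\sum_{|I|\le d+1}q_Iz^I,\qquad\sum_I|q_I|\le V:=(k+d)^{d+1}.$$

From a labeled example $(z,y)$ form an instance $x$ as follows. Set $x_1=x_2=y$. Then list each $z^I$ with $|I|\le d+1$ exactly $N=\lceil2V^2\rho^{-2}\ln(2/\eta)\rceil$ times. This does not require knowing $S$, and $n=2^{O(\sqrt k\log k)}$. Flip the bits of $x$ at rate $\nu$ and give $(\tilde x,y)$ to the learner.

Suppose the labels are noisy parities. Before normalization, let $c$ have threshold 0, weight 1 on $x_1$ and $x_2$, and weight $q_I/(2VN)$ on each copy of $z^I$. The small weights have absolute values summing to at most $1/2$. So $c(x)=y$ always, and we are simulating $\mathrm{RAT}_\nu$ for $c$.

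If $\tilde x_1=\tilde x_2$, then $c(\tilde x)=\tilde x_1$, which accounts for error $\nu^2$. Otherwise $c(\tilde x)$ is the sign of the remaining sum. Multiplied by $2V$, that sum has conditional mean $\rho Q(z)$. By Hoeffding's inequality it deviates from this by $\rho$ or more with probability at most $2e^{-\rho^2N/(2V^2)}\le\eta$. Adding the probabilities that $|X|>d$ and that the label was negated, we get $\mathrm{opt}\le\nu^2+3\eta$. So with probability $2/3$ the learner's error is below $\nu-\varepsilon$.

Suppose the labels are fair coins. Then only $\tilde x_1$ and $\tilde x_2$ carry information about $y$, and every hypothesis has error at least $\nu^2+\nu(1-\nu)=\nu$.

Estimating the error of the learner's hypothesis therefore distinguishes the two cases in time $\mathrm{poly}(n)=2^{O(\sqrt k\log k)}$. $\square$

### 4.2. Targets with no large weight

The hard targets above have two dominant weights. Without large weights, bit flips are as easy as Gaussian noise. Flipping multiplies the mean of $w\cdot x$ by $\rho$, so we compare with the recentered target $c_\rho(\tilde x)=\operatorname{sgn}(w\cdot\tilde x-\rho\theta)$. This is $c$ itself when $\theta=0$.

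**Theorem 12.** Let $0<\alpha\le1/2$, and suppose that every $|w_i|\le\tau:=c_0\sigma\alpha\Lambda^{-3/2}/2$. Then, with probability $2/3$, a halfspace of error $(1+O(\alpha))\operatorname{err}(c_\rho)+O(\varepsilon)$ can be found from $\mathrm{RAT}_\nu$ in time $\mathrm{poly}(n,1/\varepsilon)\,2^{O(\alpha^{-2/3})}$.

This applies, for example, to every majority of at least $\tau^{-2}=O(\alpha^{-2}\log^3(1/\varepsilon))$ literals.

**Proof.** Let $\mathcal K$ consist of the points $u=(v,v_0)$ with $|v|\le1$, $\max_{1\le j\le n}|v_j|\le\tau$ and $|v_0|\le\sqrt n$. Put
$$m_u=(\rho/\sigma)\,y(v\cdot x-v_0),\qquad L(u)=\mathrm E\,\Phi(-m_u),\qquad u^*=(w,\theta).$$
By Lemma 9, the randomized rule $\operatorname{sgn}\big((v\cdot\tilde x-\rho v_0)/\sigma+\sqrt{1-|v|^2}\,g\big)$ has error within $\alpha L(u)+\varepsilon$ of $L(u)$. At $u^*$ this rule is $c_\rho$. So by Lemma 2 it suffices to list a point with $L(u)\le(1+\alpha)L(u^*)+2\varepsilon$.

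At any other point, Lemma 5 gives $G\cdot(u^*-u)>2\varepsilon$ for
$$G=(\rho/\sigma)\,\mathrm E[\lambda(m_u)\,y(x,-1)].$$
To apply Lemma 3 we need only estimate $G$ to within $\varepsilon/(4\sqrt n)$.

For real $\omega$, put $\vartheta_j=\omega\rho yv_j/\sigma$ for $0\le j\le n$. Then
$$e^{i\omega m_u}=e^{-i\vartheta_0}\prod_{j=1}^n(\cos\vartheta_j+ix_j\sin\vartheta_j).$$
Replacing each $x_j$ by $\tilde x_j/\rho$ gives an estimator that is unbiased given $x$. Its $j$th factor has squared modulus $1+(\sigma/\rho)^2\sin^2\vartheta_j\le e^{\omega^2v_j^2}$. To estimate $x_je^{i\omega m_u}$, change that factor to $(\tilde x_j/\rho)\cos\vartheta_j+i\sin\vartheta_j$, whose modulus is at most $1/\rho$. Thus both $e^{-\omega^2/2}e^{i\omega m_u}$ and $e^{-\omega^2/2}x_je^{i\omega m_u}$ have unbiased estimators bounded by $1/\rho$.

By Fourier inversion,
$$\lambda(m)=\frac A2+\frac1\pi\int_0^\infty e^{-\omega^2/2}\Big(\cos\omega m-A\,\frac{\sin(\omega(m+b))}{\omega}\Big)\,d\omega.$$
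The integrand has absolute value at most $e^{-\omega^2/2}(1+A(|m|+b))$, and $|m_u|=O(\sqrt n)$. Hence for some $\delta=1/\mathrm{poly}(n,1/\varepsilon,A,b)$, restricting the integral to $[\delta,1/\delta]$ changes $G$ by at most $\varepsilon/(8\sqrt n)$. Drawing $\omega$ uniformly from this interval gives a polynomially bounded unbiased estimator of the truncated vector. Averaging polynomially many copies gives the required accuracy. $\square$

Under malicious misclassification, an efficient learner can match the upper bound on the noise rate [9], but not the target's actual error [10]. Under attribute noise, each of our guarantees is in terms of the actual error. Two questions remain. We do not know whether ratio exactly 1 is possible for GAT in time polynomial in $1/\varepsilon$ without the hypothesis of Theorem 6. Nor do we know whether the exponent in Theorem 8 must grow with $1/\varepsilon$.
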